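# MICHELL TRUSSES WITH THREE FAMILIES OF BARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality of a truss is certified by a displacement field whose strain is extreme along every bar. For one load in the plane, the smooth fields of this kind were described by Michell in 1904. This paper gives the local classification in space of all smooth fields that admit three independent families of bars, not all of the same sign. The bars of one sign are proved to lie on developable sheets, and the spacing of the sheets is proved to be an affine function on each unrolled sheet. These conditions are also sufficient. Where neither the sheets are flat planes nor the transverse bars straight to second order, the field is generated by a solution of the sine-Gordon equation and a solution of its linearization. The classical plane nets come from the constant solutions. Every field so generated is locally the optimal layout for suitable boundary loads, and a spatial example is given in closed form. Smooth three-family fields for two loads in the plane are also determined.

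**Key words.** truss topology design, Michell truss, Hencky net, developable surface, sine-Gordon equation

**AMS subject classifications.** 74P05, 49Q10, 53A05, 35Q51

**1. Introduction.** The ground structure method selects an optimal truss from a large set of potential bars. Ben-Tal and Bendsøe [3] showed that this selection is governed by a convex problem in the displacements alone. Their formulation covers both plane and space trusses. In their plane computations, the designs imitate a curved Michell layout as the nodes are refined, and they suggest collecting optimal topologies in a catalogue. In the plane, the layouts that can be imitated are classical. In this paper we ask what they are in space.

Consider a ground structure with bars of lengths $\ell_i$ and volumes $t_i$, made of a material with Young's modulus one. For a vector $d$ of nodal displacements, let $\varepsilon_i(d)$ be the strain of bar $i$, and define the symmetric matrix $K_i$ by $d^TK_id=\varepsilon_i(d)^2$. The stiffest truss of volume $V$ under the load $f$ solves

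$$(P)\qquad \min_{d,t}\Big\{f^Td:\ \sum_i t_iK_id=f,\quad \sum_i t_i=V,\quad t_i\ge0\Big\}.$$

By [3], there is an optimal displacement for which all bars in use have the same value of $|\varepsilon_i|$, and no potential bar has a larger one.

Two consequences of the Cauchy–Schwarz inequality will be needed. If $|\varepsilon_i(\bar d)|\le1$ for every bar, then every design satisfies

$$f^Td\ge (f^T\bar d)^2/V. \tag{1.1}$$

If bar forces $N_i$ balance $f$ and $W=\sum|N_i|\ell_i$, then the design $t_i=V|N_i|\ell_i/W$ satisfies

$$f^Td\le W^2/V. \tag{1.2}$$

Now let $u$ be a displacement field on a domain $\Omega$, with strain $e(u)=\frac12(\nabla u+\nabla u^T)$. We call $u$ *admissible* if

$$|\xi\cdot e(u)\xi|\le1\quad\text{for all unit vectors }\xi .$$

A direction is *active* at a point if equality holds there. When $\Omega$ is convex, the nodal values of an admissible field can serve as $\bar d$ in (1.1) for every ground structure in $\Omega$. A structure whose bars follow active directions, with forces of matching sign, is therefore optimal. This is Michell's criterion [16]; see [4] for its formulation in terms of measures.

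In the plane, a smooth field with active directions of both signs has principal strains $1$ and $-1$. Its bars form a Hencky net, and all such nets are known [16], [11], [10], [18]. In space, the corresponding fields have principal strains $(1,1,-1)$ or $(-1,-1,1)$. Because an eigenvalue is repeated, this imposes four equations on three displacement components. It is not evident that this overdetermined system has any solutions of a truly spatial character. Nor is it evident that the bars of equal sign must lie on surfaces.

Equations for spatial Michell structures were considered by Ghista and Resnikoff [8], and a strain-based method of solution was proposed by Jacot and Mueller [12]. The best known exact spatial structures, such as Michell's sphere and its generalizations [13], use two families of bars; see the monograph [14]. Volumetric layouts with three families are generated numerically in [1]. Integrable discrete geometry is used in [15] to construct trusses of Michell–Prager type. We know of no earlier classification of the spatial three-family fields.

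The finite-strain counterpart of our question concerns maps with prescribed principal stretches. It was studied by DeTurck and Yang [5] for distinct stretches and by Gevirtz [7] in the plane. We also recall informal work of R. Bryant on maps with constant singular values, including the case where two coincide. We have not been able to compare that work with ours, and nothing below depends on it. The relation between the sine-Gordon equation, Chebyshev nets, and surfaces of constant negative curvature is classical [6], [17].

**2. Summary of results.** Throughout, smooth means $C^\infty$, and the classification statements are local. A *three-family field* is a smooth admissible field on a domain in $\mathbb R^3$ with three linearly independent active directions at each point. Unless it is a uniform dilation or contraction, its strain is

$$\pm(I-2\,n\otimes n)$$

for a unit vector field $n$. With the upper sign, compression bars follow $n$ and tension bars are perpendicular to it. The equations for $n$ are derived in §3.

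The main result, proved in §4, is that $n$ occurs if and only if three conditions hold:

- $n$ is normal to a family of surfaces, which we call *sheets*;
- every sheet is developable;
- the spacing of the sheets is an affine function on each unrolled sheet.

Most of the work is in the first condition. We do not assume that the bars are the lines of a coordinate system.

In §5 these conditions are integrated. There are two degenerate types, in which the sheets are planes or are parallel to one another. Wherever both the sheets and the lines of $n$ are curved, the field is obtained from a solution of

$$\varphi_{\alpha\beta}=\sin\varphi,\qquad h_{\alpha\beta}=h\cos\varphi. \tag{2.1}$$

The general field thus depends on four functions of one variable. For $\varphi\equiv0$, system (2.1) is the telegraph equation of a plane Hencky net, which depends on two.

In §6 we show that each field generated by (2.1) is locally the layout of an optimal structure, and that lattices drawn along it nearly solve Problem $(P)$. Section 7 treats the other setting of [3] in which one might expect three families, namely two loads in the plane. There the answer is far more restrictive. Section 8 presents the spatial field generated by a single soliton.

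**3. The compatibility conditions.** We first reduce the question to one about a unit vector field.

LEMMA 1. *Let $u$ be a three-family field on a connected open set. Then either $e(u)=\pm I$ throughout, or, after possibly replacing $u$ by $-u$,*

$$e(u)=I-2\,n\otimes n, \tag{3.1}$$

*where the unit vector $n$ can be chosen locally smooth.*

*Proof.* Active directions are eigenvectors of $e(u)$ with eigenvalue $\pm1$. Hence $e(u)^2=I$. The trace of $e(u)$ is continuous and lies in $\{\pm1,\pm3\}$, so it is constant. If it equals $1$, then $(I-e(u))/2$ is a smooth projection of rank one. □

With $w=(x-u)/2$, equation (3.1) reads $e(w)=n\otimes n$. We call $n$ *compatible* if this equation is locally solvable.

Write $\partial_\xi$ for the derivative in the direction $\xi$, and let $\Pi=n^\perp$. Define

$$k=\partial_nn,\qquad S=\nabla n-k\otimes n,\qquad q=\tfrac12\,n\cdot\operatorname{curl}n .$$

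Here $k\in\Pi$ is the curvature vector of the lines of $n$, and $q$ is the *twist*. The tensor $S$ annihilates $n$ and maps $\xi\in\Pi$ to $\partial_\xi n\in\Pi$. It splits as

$$S=D+qJ,\qquad D=D^T,\qquad J\xi=n\times\xi .$$

LEMMA 2. *The field $n$ is compatible if and only if, at every point and for all $\xi\in\Pi$,*

$$\det(D|_\Pi)=3q^2, \tag{3.2}$$

$$\partial_\xi q=2q\,k\cdot\xi, \tag{3.3}$$

$$\xi\cdot\partial_\xi k=(k\cdot\xi)^2-|S\xi|^2+\xi\cdot S^2\xi. \tag{3.4}$$

*Condition* (3.4) *is equivalent to*

$$\xi\cdot(\partial_nD)\eta=-S\xi\cdot S\eta\qquad\text{for all }\xi,\eta\in\Pi. \tag{3.5}$$

*Proof.* By Saint-Venant's theorem [9], a smooth symmetric tensor field $E$ on a ball is a strain if and only if

$$E_{il,jm}+E_{jm,il}-E_{im,jl}-E_{jl,im}=0 .$$

There are six independent equations, given by $(ij,lm)=(12,12)$, $(a3,12)$, and $(a3,b3)$. In this proof the indices $a,b,c$ range over $\{1,2\}$, and $c$ is summed.

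Fix a point and choose right-handed Cartesian coordinates with $n=(0,0,1)$ there. At this point

$$n_{a,b}=S_{ab},\qquad n_{a,3}=k_a,\qquad n_{3,i}=0,\qquad n_{3,ij}=-n_{c,i}n_{c,j},$$

and $\operatorname{curl}n=(-k_2,k_1,2q)$, where $2q=S_{21}-S_{12}$. For $E=n\otimes n$ it follows that

$$E_{ab,ij}=n_{a,i}n_{b,j}+n_{a,j}n_{b,i},\qquad E_{a3,ij}=n_{a,ij},\qquad E_{33,ij}=-2n_{c,i}n_{c,j}.$$

The equation $(12,12)$ becomes

$$S_{12}^2+S_{21}^2-S_{11}S_{22}-S_{12}S_{21}=0,$$

that is, $\det(S|_\Pi)=4q^2$. Since $\det(S|_\Pi)=\det(D|_\Pi)+q^2$, this is (3.2).

The equations $(a3,12)$ become

$$(n_{2,1}-n_{1,2})_{,a}=2qk_a+S_{a1}k_2-S_{a2}k_1 .$$

On the other hand, differentiating the definition of $q$ gives

$$2q_{,a}=(n_{2,1}-n_{1,2})_{,a}-S_{1a}k_2+S_{2a}k_1 .$$

These equations are therefore equivalent to $2q_{,a}=4qk_a$, which is (3.3).

Finally, the equations $(a3,b3)$ become

$$\tfrac12(n_{a,b3}+n_{b,a3})=k_ak_b-(S^TS)_{ab}.$$

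The identities $k_{a,b}=n_{a,b3}+(S^2)_{ab}$ and $S_{ab,3}=n_{a,b3}-k_ak_b$ turn this into (3.4) and (3.5), respectively. □

Let $\lambda_1,\lambda_2$ be the eigenvalues of $D|_\Pi$. Where they are distinct, choose smooth unit eigenvectors $e_1$ and $e_2=n\times e_1$, and put $k_a=k\cdot e_a$. We let vector fields act on functions as derivations, and write $[X,Y]=\partial_XY-\partial_YX$.

LEMMA 3. *Let $n$ be compatible, with $\lambda_1\ne\lambda_2$. Then $e_2\cdot\partial_ne_1=q$, and for $a=1,2$,*

$$\partial_n\lambda_a=-\lambda_a^2-q^2, \tag{3.6}$$

$$e_a\cdot\partial_{e_a}k=k_a^2-2q^2. \tag{3.7}$$

*If, moreover, a positive function $g$ satisfies $\partial_{e_a}g=-k_ag$ for $a=1,2$, then*

$$[gn,e_a]=-g\lambda_ae_a. \tag{3.8}$$

*Proof.* We have $Se_1=\lambda_1e_1+qe_2$ and $Se_2=\lambda_2e_2-qe_1$. Thus

$$|Se_a|^2=\lambda_a^2+q^2,\qquad e_a\cdot S^2e_a=\lambda_a^2-q^2 .$$

Equations (3.6) and (3.7) follow from (3.5) and (3.4). The off-diagonal entry of (3.5) is

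$$(\lambda_1-\lambda_2)\,e_2\cdot\partial_ne_1=(\lambda_1-\lambda_2)\,q .$$

Hence $\partial_ne_1=qe_2-k_1n$ and $\partial_ne_2=-qe_1-k_2n$. Subtracting $\partial_{e_a}n=Se_a$ gives $[n,e_a]=-\lambda_ae_a-k_an$. Now (3.8) follows from $[gn,e_a]=g[n,e_a]-(\partial_{e_a}g)n$. □

**4. The structure of three-family fields.** Conditions (3.2)–(3.4) can be met at a single point with $q\ne0$. To rule out twist on an open set, we integrate them along the lines of $n$. Equation (3.7) then becomes an identity between rational functions of one variable, and the poles of these functions give a contradiction.

THEOREM 1. *Every smooth compatible field satisfies $n\cdot\operatorname{curl}n=0$.*

*Proof.* Suppose that $q\ne0$ on a ball. By (3.2), $\lambda_1\lambda_2=3q^2>0$. Replacing $n$ by $-n$ if necessary, we may assume $\lambda_1,\lambda_2>0$. After shrinking the ball, either $\lambda_1=\lambda_2$ everywhere or $\lambda_1\ne\lambda_2$ everywhere.

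*Case* 1: $\lambda_1=\lambda_2=\lambda$. Use the Cartesian coordinates from the proof of Lemma 2. At the chosen point, with summation over $b=1,2$,

$$S_{ba,b}=n_{b,ab}-S_{ab}k_b,\qquad (\operatorname{tr}S)_{,a}=n_{b,ba}-S_{ba}k_b .$$

Therefore

$$S_{ba,b}-(\operatorname{tr}S)_{,a}=-2q(Jk)_a. \tag{4.1}$$

In the present case $S=\lambda(I-n\otimes n)+qJ$. By (3.3), the left side of (4.1) equals

$$\lambda_{,a}+q_{,b}J_{ba}-2\lambda_{,a}=-\lambda_{,a}-2q(Jk)_a .$$

Thus $\lambda_{,a}=0$. Since $\lambda^2=3q^2$, also $q_{,a}=0$, and (3.3) gives $k=0$. The point was arbitrary, so $k$ vanishes on the ball. Condition (3.4) now reads $0=-2q^2|\xi|^2$, a contradiction.

*Case* 2: $\lambda_1\ne\lambda_2$. Define

$$g=|q|^{-1/2},\qquad Z=gn,\qquad \rho_a=\frac{3}{2g\lambda_a},\qquad X_a=\rho_a^{3/2}e_a .$$

By (3.3), $\partial_{e_a}g=-k_ag$, so (3.8) applies. From (3.2) and (3.6),

$$\partial_n\log\lambda_1=-\lambda_1-\frac{\lambda_2}3,\qquad \partial_n\log\lambda_2=-\lambda_2-\frac{\lambda_1}3,\qquad \partial_n\log g=\frac{\lambda_1+\lambda_2}3 .$$

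Hence $Z(g\lambda_a)=-\frac23(g\lambda_a)^2$. Together with (3.8) and (3.2), this gives

$$Z\rho_a=1,\qquad [Z,X_a]=0,\qquad g^2=\tfrac43\rho_1\rho_2. \tag{4.2}$$

Introduce the functions

$$\delta=\rho_2-\rho_1\ne0,\qquad p_{ab}=X_a\rho_b,\qquad p'_b=X_1p_{1b}.$$

Let $\kappa$ be the coefficient of $X_1$ when $[X_1,X_2]$ is expanded in the basis $X_1,X_2,Z$. By (4.2) and the Jacobi identity, the functions $\delta$, $p_{ab}$, $p'_b$, and $\kappa$ are all constant along each line of $Z$.

We now write out (3.7) for $a=1$. Its left side is $\partial_{e_1}k_1+\gamma k_2$, where

$$\gamma=e_1\cdot\partial_{e_1}e_2=e_1\cdot[e_1,e_2]=\rho_2^{-3/2}\Big(\kappa+\frac{3p_{21}}{2\rho_1}\Big).$$

Substituting $k_a=-\partial_{e_a}g/g$, we obtain

$$\frac{\partial_{e_1}(\partial_{e_1}g)}{g}+\gamma\,\frac{\partial_{e_2}g}{g}=2g^{-4}.$$

By (4.2), $X_ag/g=p_{a1}/(2\rho_1)+p_{a2}/(2\rho_2)$. Since $e_a=\rho_a^{-3/2}X_a$, the last equation becomes

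$$\begin{aligned}
&\frac1{\rho_1^3}\Big(\frac{p'_1}{2\rho_1}+\frac{p'_2}{2\rho_2}-\frac{p_{11}^2}{\rho_1^2}-\frac{p_{11}p_{12}}{4\rho_1\rho_2}-\frac{p_{12}^2}{4\rho_2^2}\Big)\\
&\qquad+\frac1{\rho_2^3}\Big(\kappa+\frac{3p_{21}}{2\rho_1}\Big)\Big(\frac{p_{21}}{2\rho_1}+\frac{p_{22}}{2\rho_2}\Big)=\frac{9}{8\rho_1^2\rho_2^2}.
\end{aligned}\tag{4.3}$$

Along a fixed line of $Z$, the variable $\rho_1$ runs through an interval, $\rho_2=\rho_1+\delta$, and every other quantity in (4.3) is constant. So (4.3) is an identity between rational functions of $\rho_1$.

Since $\delta\ne0$, the only term with a pole of order five at $\rho_1=0$ is $-p_{11}^2/\rho_1^5$. Hence $p_{11}=0$. This holds on every line, so $p'_1=0$ as well. Equations (3.7) and (4.2) are symmetric in the two indices, and the same argument gives $p_{22}=0$.

Multiplying (4.3) by $4\rho_1^3\rho_2^3$, we are left with the polynomial identity

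$$\rho_2\,(2p'_2\rho_2-p_{12}^2)+\rho_1\,(2\kappa p_{21}\rho_1+3p_{21}^2)=\tfrac92\rho_1\rho_2 .$$

Evaluate it at $\rho_1=0$, evaluate it at $\rho_1=-\delta$, and compare leading coefficients. The three results are

$$2p'_2=\frac{p_{12}^2}\delta,\qquad 2\kappa p_{21}=\frac{3p_{21}^2}\delta,\qquad 2p'_2+2\kappa p_{21}=\frac92 .$$

Therefore

$$p_{12}^2+3p_{21}^2=\tfrac92(\rho_2-\rho_1),$$

and so $\rho_2>\rho_1$. Interchanging the indices gives $\rho_1>\rho_2$, a contradiction. □

Suppose that $n$ is normal to the level surfaces of a function $\tau$, with $n=g\nabla\tau$ and $g>0$. The distance between the sheets $\tau$ and $\tau+d\tau$ is $g\,d\tau$, so we call $g$ the *spacing*. Relabelling the sheets multiplies $g$ by a constant on each sheet.

A surface is *developable* if its Gaussian curvature vanishes, so that it can locally be unrolled onto a plane. A function on it is *affine* if its intrinsic Hessian vanishes. We can now state the classification in geometric form.

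THEOREM 2. *Let $n$ be a smooth unit vector field. The tensor $I-2n\otimes n$ is locally a strain if and only if $n$ is locally normal to a family of developable sheets whose spacing is affine on each sheet.*

*Proof.* By the Frobenius theorem, the sheets exist if and only if $q=0$. By Theorem 1, both sides of the asserted equivalence therefore imply $q=0$, and we may assume it.

Condition (3.3) then holds trivially. Up to sign, $S=D$ is the shape operator of the sheets, so (3.2) says that they are developable. Condition (3.4) reduces to

$$\xi\cdot\partial_\xi k=(k\cdot\xi)^2,\qquad \xi\in\Pi. \tag{4.4}$$

From $n=g\nabla\tau$ we get $k=(\operatorname{curl}n)\times n=-\nabla_\Pi g/g$, where $\nabla_\Pi$ is the gradient along the sheet. Consequently

$$\xi\cdot\partial_\xi k=(k\cdot\xi)^2-\frac{\operatorname{Hess}_\Pi g(\xi,\xi)}{g}.$$

Thus (4.4) says that $g$ is affine, and Lemma 2 completes the proof. □

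One consequence is a curvature bound that does not depend on the loads.

COROLLARY 1. *Let $u$ be smooth and satisfy* (3.1) *on a ball of radius $L$. At the center, $|S|\le1/L$ and $|k|\le1/L$. In particular, a three-family field defined on all of $\mathbb R^3$ has constant strain.*

*Proof.* The tensor $S$ is symmetric of rank at most one, so $|S|=|\lambda|$ with $\lambda=\operatorname{tr}S$. The trace of (3.5) gives $\lambda'=-\lambda^2$ along a line of $n$. Along a geodesic of a sheet with unit tangent $\xi$, equation (4.4) gives $(k\cdot\xi)'=(k\cdot\xi)^2$.

Starting from the center, each of these curves can be continued for any length less than $L$ in both directions. A solution of $y'=\pm y^2$ that is finite on $(-L,L)$ satisfies $|y(0)|\le1/L$. □

**5. A construction of all the fields.** We now turn Theorem 2 into a procedure.

CONSTRUCTION A.

*Data*: smooth solutions $\varphi,h$ of (2.1) on a rectangle in the $(\alpha,\beta)$-plane.

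(A.1) *Integrate*, from any right-handed orthonormal frame $(e_1,e_2,n)$, the system

$$\begin{aligned}
(e_1)_\alpha&=-\varphi_\alpha e_2-n, &\qquad (e_1)_\beta&=\cos\varphi\;n,\\
(e_2)_\alpha&=\varphi_\alpha e_1, & (e_2)_\beta&=\sin\varphi\;n,\\
n_\alpha&=e_1, & n_\beta&=-\cos\varphi\;e_1-\sin\varphi\;e_2 .
\end{aligned}\tag{5.1}$$

(A.2) With a third parameter $r$, *set*

$$A=h+r\varphi_\alpha,\qquad B=h_\beta+r\sin\varphi,$$

and *integrate*

$$x_\alpha=Ae_1,\qquad x_r=e_2,\qquad x_\beta=Bn. \tag{5.2}$$

Restrict to an open set on which $A,B>0$ and $x$ is one-to-one.

(A.3) *Integrate*

$$\omega_\alpha=-e_2,\qquad \omega_\beta=\sin\varphi\;e_1-\cos\varphi\;e_2, \tag{5.3}$$

$$dw=Bn\,d\beta+\omega\times dx. \tag{5.4}$$

(A.4) *Set* $u=x-2w$.

THEOREM 3. *All the systems in Construction* A *are integrable, and the resulting field $u$ satisfies* (3.1).

*Proof.* Cross-differentiating (5.1), we find

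$$\begin{aligned}
\partial_\beta(e_1)_\alpha-\partial_\alpha(e_1)_\beta&=-(\varphi_{\alpha\beta}-\sin\varphi)\,e_2,\\
\partial_\beta(e_2)_\alpha-\partial_\alpha(e_2)_\beta&=(\varphi_{\alpha\beta}-\sin\varphi)\,e_1,
\end{aligned}\tag{5.5}$$

while both mixed derivatives of $n$ equal $\cos\varphi\;n$. So (5.1) is integrable. Its coefficient matrices are skew, so the frame remains orthonormal.

The integrability conditions of (5.2) are

$$A_r=\varphi_\alpha,\qquad B_r=\sin\varphi,\qquad A_\beta=B,\qquad B_\alpha=A\cos\varphi, \tag{5.6}$$

and they follow from (2.1). In (5.3), both mixed derivatives equal $-\sin\varphi\;n$. The right side of (5.4) is closed because

$$\omega_\alpha\times e_2=0,\qquad \omega_\beta\times e_2=B_r\,n,$$

$$A\,\omega_\beta\times e_1=A\cos\varphi\;n=(Bn)_\alpha+B\,\omega_\alpha\times n .$$

Since $B\,d\beta=n\cdot dx$, equation (5.4) says that $\nabla w$ is the sum of $n\otimes n$ and a skew matrix. This is (3.1). □

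The next theorem shows that the construction misses only two elementary types.

THEOREM 4. *Let $u$ be smooth and satisfy* (3.1) *on $\Omega$. Near every point at which $S\ne0$ and $k\ne0$, the field $u$ is given by Construction* A. *Every point of an open dense subset of $\Omega$ has a neighborhood in which either this holds, or*

(i) *the sheets are planes, or*

(ii) *the sheets are parallel developable surfaces, and the lines of $n$ are straight.*

*Conversely, every smooth foliation of type* (i) *or* (ii) *locally defines a three-family field.*

*Proof.* Suppose that $S\ne0$ and $k\ne0$. Choose the sign of $n$ and the numbering so that $\lambda_1=\lambda>0$ and $\lambda_2=0$. Let $g$ be the spacing. By Theorem 2, the nonzero vector $\nabla_\Pi g=-gk$ is parallel along each sheet. After relabelling the sheets it has unit length, so we can write

$$\nabla_\Pi g=\cos\varphi\;e_1+\sin\varphi\;e_2. \tag{5.7}$$

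We claim that the fields $Y=e_1/\lambda$, $e_2$, and $Z=gn$ commute. Equations (3.6) and (3.8) give $[Z,Y]=[Z,e_2]=0$. The field $[e_2,Y]$ is tangent to the sheets. Since $\partial_Yn=e_1$ and $\partial_{e_2}n=0$, differentiating $n$ along it gives

$$S[e_2,Y]=\partial_{e_2}e_1 .$$

The left side is a multiple of $e_1$, and the right side is orthogonal to $e_1$. Both therefore vanish. In particular, $[e_2,Y]$ has no component along $e_1$. Its component along $e_2$ is $\lambda^{-1}e_2\cdot\partial_{e_2}e_1=0$. This proves the claim.

Hence there are local coordinates with $x_\alpha=Y$, $x_r=e_2$, and $x_\beta=Z$. This is (5.2) with $A=1/\lambda$ and $B=g$. We have just seen that $n$ and $e_1$ do not depend on $r$, and so neither does $e_2$.

The vector (5.7) is parallel along the sheets, so $\varphi_r=0$ and $e_2\cdot(e_1)_\alpha=-\varphi_\alpha$. Furthermore,

$$n_\alpha=e_1,\qquad n_\beta=gk=-\nabla_\Pi g,\qquad e_2\cdot(e_1)_\beta=gq=0,$$

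where the last equation comes from Lemma 3. These relations are (5.1). Now (5.5) gives $\varphi_{\alpha\beta}=\sin\varphi$, and (5.6) gives $A=h+r\varphi_\alpha$ with $h_{\alpha\beta}=h\cos\varphi$. The strain determines $u$ up to an infinitesimal rigid motion, which is absorbed by the constants of integration in (A.3).

The interior of the remaining set of points is covered by the two closed sets $\{S=0\}$ and $\{k=0\}$, so the union of their interiors is dense in it. Where $S\equiv0$, the sheets are planes. Where $k\equiv0$, the spacing is constant on each sheet, and the sheets are parallel.

For the converse, parallel sheets have constant spacing. A foliation by planes $n(\tau)\cdot x=c(\tau)$ has the affine spacing $c'(\tau)-n'(\tau)\cdot x$. Theorem 2 applies in both cases. □

The equations $|n_\alpha|=|n_\beta|=1$ extend Hencky's theorem to space. All compression bars have the same total curvature between two given sheets. Likewise, all sheets bend through the same total angle between two given surfaces $\alpha=\text{const}$. The $r$-lines are the straight generators of the sheets.

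If $\sin\varphi\equiv0$, then $e_2$ is constant, and the field is a plane Hencky field with uniform strain in the third direction. If $\sin\varphi\ne0$, then $n_\alpha$ and $n_\beta$ are independent. The directions of the compression bars then fill an open subset of the sphere, which does not happen for plane fields or for types (i) and (ii).

In that case the rotation vector $\omega$ of $w$ describes a surface with metric $d\alpha^2+2\cos\varphi\,d\alpha\,d\beta+d\beta^2$. Its Gaussian curvature is $-\varphi_{\alpha\beta}/\sin\varphi=-1$, and (5.3) are Lelieuvre's classical formulas for it [6].

**6. Optimal trusses carried by the fields.** It remains to show that these fields can carry load. In the coordinates of Construction A, consider the stress

$$\sigma=\frac PB\,e_1\otimes e_1+\frac Q{AB}\,e_2\otimes e_2-\frac RA\,n\otimes n. \tag{6.1}$$

Here $P,Q,R$ are the magnitudes of the bar forces per unit of parameter area. For a symmetric matrix, let $|\sigma|_1$ be the sum of the absolute values of its eigenvalues. Michell's problem on $\bar\Omega$, with load $F$, is

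$$(M)\qquad \min\Big\{\int_{\bar\Omega}|\sigma'|_1:\ \int_{\bar\Omega}\sigma':e(z)=\langle F,z\rangle\ \text{ for all smooth } z\Big\}.$$

The minimum is over all symmetric matrix-valued measures $\sigma'$, so all finite trusses in $\bar\Omega$ compete.

THEOREM 5. *The stress* (6.1) *is divergence-free if and only if*

$$R_{\alpha\beta}=R\cos\varphi,\qquad P=-R_\beta,\qquad Q_r=P\varphi_\alpha-R\sin\varphi. \tag{6.2}$$

*Near every point, these equations have a smooth solution with $P,Q,R>0$.*

*Let $\Omega$ be a bounded convex domain whose closure lies in the coordinate region of such a solution. Let $F$ be the traction of $\sigma$ on $\partial\Omega$. Then $\sigma$ solves $(M)$. Up to a rigid motion, $u$ is the only admissible field in $C^1(\bar\Omega)$ that maximizes $\langle F,\cdot\rangle$.*

*Proof.* The volume element is $AB\,d\alpha\,dr\,d\beta$. Hence

$$\int\sigma:e(z)\,dx=\int(Pe_1\cdot z_\alpha+Qe_2\cdot z_r-Rn\cdot z_\beta)\,d\alpha\,dr\,d\beta. \tag{6.3}$$

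Equilibrium therefore means $(Pe_1)_\alpha+(Qe_2)_r-(Rn)_\beta=0$. By (5.1), its three components are

$$P_\alpha+R\cos\varphi=0,\qquad Q_r-P\varphi_\alpha+R\sin\varphi=0,\qquad P+R_\beta=0,$$

which is (6.2).

Given a point $(\alpha_0,\beta_0,r_0)$, solve the linear Goursat problem for $R$ with $R(\alpha,\beta_0)=1$ and $R(\alpha_0,\beta)=1+\beta_0-\beta$. Integrate for $Q$ with $Q=1$ on $r=r_0$. Then $P=Q=R=1$ at the point, so all three are positive nearby.

Every feasible $\sigma'$ satisfies

$$\int|\sigma'|_1\ \ge\ \int\sigma':e(u)=\langle F,u\rangle=\int\sigma:e(u)=\int|\sigma|_1 .$$

So $\sigma$ is optimal. For admissible $z$ we have $\langle F,z\rangle=\int\sigma:e(z)\le\int|\sigma|_1$. Since $P,Q,R>0$, equality forces $e_1,e_2,n$ to be eigenvectors of $e(z)$ with eigenvalues $1,1,-1$. Thus $e(z)=e(u)$. □

We now return to Problem $(P)$. In the setting of Theorem 5, take as nodes the points of $\Omega$ whose coordinates $(\alpha,\beta,r)$ lie in $\epsilon\mathbb Z^3$. Join the nodes that are neighbors along a coordinate line. Give the bars in the $\alpha$-, $r$-, and $\beta$-directions the forces $\epsilon^2P$, $\epsilon^2Q$, and $-\epsilon^2R$, evaluated at one endpoint. Let $f_\epsilon$ be the nodal load balanced by these forces, and let $W_\epsilon=\sum|N_i|\ell_i$.

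THEOREM 6. *As $\epsilon\to0$, the loads $f_\epsilon$ converge to $F$ as distributions, and $W_\epsilon\to\min(M)$. For every ground structure in $\Omega$ that contains the lattice, Problem $(P)$ with load $f_\epsilon$ satisfies*

$$(1-C\epsilon^2)\,W_\epsilon^2/V\ \le\ \min(P)\ \le\ W_\epsilon^2/V .$$

*The constant $C$ is independent of $\epsilon$ and of the ground structure, and the upper bound is met by a design using only the lattice.*

*Proof.* Under a smooth displacement $z$, the elongation of an $\alpha$-bar is $\epsilon\,e_1\cdot z_\alpha+O(\epsilon^2)$, and similarly for the other bars. Up to $O(\epsilon)$, the work of $f_\epsilon$ on $z$ is thus a Riemann sum for (6.3), and it tends to $\langle F,z\rangle$. In the same way,

$$W_\epsilon\to\int(PA+Q+RB)\,d\alpha\,dr\,d\beta=\int|\sigma|_1\,dx .$$

The strain of a bar with direction $\xi$ under $u$ is the mean of $1-2(n\cdot\xi)^2$ along the bar. On each lattice bar, $\xi$ is within $O(\epsilon)$ of $e_1$, $e_2$, or $n$. Its strain therefore differs from the sign of its force by $O(\epsilon^2)$. The work of $f_\epsilon$ on $u$ is then $(1-O(\epsilon^2))W_\epsilon$. Apply (1.1) and (1.2). □

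**7. Two loads in the plane.** It was observed in [3] that adding a load case can simplify a plane layout. For two loads, with their weights absorbed, the condition on the bar energies becomes

$$\big(\xi\cdot e(u^1)\xi\big)^2+\big(\xi\cdot e(u^2)\xi\big)^2\le1,\qquad |\xi|=1. \tag{7.1}$$

The next result shows that a second load permits a third family of bars only for very special smooth fields. The last step of the proof is a case of Balk's description of polyanalytic functions of constant modulus [2].

THEOREM 7. *Let $u^1,u^2$ be smooth and satisfy* (7.1) *on a connected open set $\Omega\subset\mathbb R^2$. Suppose that at each point equality holds for three pairwise nonparallel directions. Then either both strains are constant, or there are a point $z_0\notin\Omega$ and a constant $\theta_0$ such that*

$$\xi\cdot e(u^1)\xi=\cos(2\theta+\theta_0),\qquad \xi\cdot e(u^2)\xi=\pm\sin(2\theta+\theta_0),$$

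*where $\theta$ is the angle between $\xi$ and the radius from $z_0$.*

*Proof.* Use the complex coordinate $z$. For the direction $\xi$ with polar angle $\chi$, write

$$\xi\cdot e(u^1+iu^2)\xi=a+be^{2i\chi}+ce^{-2i\chi}.$$

The plane Saint-Venant equation reads $a_{z\bar z}=b_{\bar z\bar z}+c_{zz}$.

The function $1-|a+be^{2i\chi}+ce^{-2i\chi}|^2$ is a nonnegative trigonometric polynomial of degree two in $2\chi$. It has three double zeros, so it vanishes identically. This gives $b\bar c=0$ and $a\bar c+b\bar a=0$. Hence one of $a,b,c$ has modulus one and the other two vanish. By connectedness, it is the same one throughout $\Omega$.

If it is $a$, then $a$ is harmonic with constant modulus, and so it is constant. The case of $c$ reduces to that of $b$ on replacing $u^2$ by $-u^2$.

In the case of $b$, we have $b=\bar z\Phi(z)+\Psi(z)$ with $\Phi,\Psi$ holomorphic. If $\Phi\equiv0$, then $b$ is constant. Otherwise, work on a disc where $\Phi\ne0$, and put $m=\Psi/\Phi$. The real-analytic identity $b\bar b=1$ persists when $\bar z$ is replaced by an independent variable $s$:

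$$\frac1{s+m(z)}=\Phi(z)\Big(z\,\overline{\Phi(\bar s)}+\overline{\Psi(\bar s)}\Big).$$

As $z$ varies, these functions of $s$ span a space of dimension at most two. Simple fractions with distinct poles are linearly independent, so $m$ takes at most two values. It is therefore a constant, which we write as $-\bar z_0$.

Then $(z-z_0)\Phi(z)$ has modulus one and is a constant $e^{i\theta_0}$. Thus $(z-z_0)b=e^{i\theta_0}(\bar z-\bar z_0)$. This identity extends to $\Omega$ by analyticity, and the continuity of $b$ forces $z_0\notin\Omega$. □

**8. An example in closed form.** We apply Construction A to $h=0$ and the one-soliton solution $\varphi=4\arctan e^{\alpha+\beta}$. Put

$$\zeta=-(\alpha+\beta)>0,\qquad T=\tanh\zeta,\qquad U=\operatorname{sech}\zeta .$$

Then $\varphi_\alpha=2U$, $\sin\varphi=2UT$, and $\cos\varphi=1-2U^2$. Let $i_1,i_2,i_3$ be the Cartesian basis rotated through the angle $\alpha-\beta$ about the vertical axis. A solution of (5.1) and (5.2) is

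$$n=Ti_1-Ui_3,\qquad e_1=n_\alpha,\qquad e_2=TUi_1+Ui_2+T^2i_3,\qquad x=re_2 .$$

The straight bars radiate from the origin, and the sheets are cones. The other two families wind in opposite senses on concentric hemispheres.

In spherical coordinates $(r,\vartheta,\psi)$ we have $T=\sqrt{\cos\vartheta}$, and the field is

$$n=\frac{e_\vartheta-Te_\psi}{\sqrt{1+T^2}},\qquad u=re_r-2r\tan\frac\vartheta2\;e_\vartheta-2r\sin\vartheta\,\Big(\zeta-\frac T{1+T^2}\Big)e_\psi. \tag{8.1}$$

This can be checked without the theory above. For $w=r\,b(\vartheta)\,e_\vartheta+r\,c(\vartheta)\sin\vartheta\;e_\psi$, the only nonzero strain components are

$$e_{\vartheta\vartheta}=b',\qquad e_{\psi\psi}=b\cot\vartheta,\qquad e_{\vartheta\psi}=\tfrac12c'\sin\vartheta .$$

For $w=(x-u)/2$ they equal $1$, $T^2$, and $-T$, each divided by $1+T^2$. So $e(w)=n\otimes n$.

A positive solution of (6.2) for $0<r\le1$ is

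$$R=\sinh\zeta+\zeta U,\qquad P=\cosh\zeta+U-\zeta UT,\qquad Q=4U^2\big(r+(1-r)\zeta T\big).$$

Take any convex domain whose closure lies in the open upper half of the unit ball and avoids the axis. Theorem 5 then gives a spatial Michell problem whose loads, optimal stress, and certifying displacement are all elementary functions. Such problems can serve as exact tests for three-dimensional ground structure codes.

We close with the limits of these results. They apply to each smooth piece of a piecewise smooth field, but they do not describe the interfaces. Some regularity is essential: any two constant strains of the form (3.1) can be joined across a plane, so Corollary 1 fails for Lipschitz displacements. Regions with only two active directions are outside the classification. Finally, as in the plane, finding which fields must be joined to carry a prescribed load is a separate, global problem.
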